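\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,booktabs,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\def\Ex{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Stationary Admission Theorem for Two Types of Secondary Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the problem of selling one idle channel, over a finite horizon, to secondary users who independently request one or two time slots. Jiang, Duan, and Huang identified three ranges of static prices in which a stationary admission policy maximizes the expected revenue. We prove their theorem in full without computing the revenue of any policy: two uses of monotonicity confine the value of a time slot to an interval, and the three ranges follow from its endpoints. For dynamic pricing with linear demand, we prove that their algorithm is optimal by maximizing quadratics in one variable, and we show that the optimum is not unique, contrary to the original statement. The static argument also gives closed-form thresholds when the longer requests last any fixed number of slots.
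\end{abstract}

\begin{IEEEkeywords}
Admission control, spectrum pricing, stationary policies, dynamic programming.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{} spectrum database operator can lease a channel to secondary users (SUs) while its licensed owner is inactive. When SUs need the channel for different lengths of time, the operator must weigh the payment for a long request against the sales that it blocks. Jiang, Duan, and Huang \cite{JDH} studied this tradeoff for light-traffic SUs, who need one time slot, and heavy-traffic SUs, who need two. Their main structural result \cite[Theorem~1]{JDH} gives three ranges of the price ratio in which a fixed priority rule is exactly optimal, whatever the horizon.

A proof of this result faces two difficulties. First, the best decision in a slot depends on the optimal revenue of all later slots. Second, the cost of blocking a slot oscillates as the deadline approaches. The proof in \cite[Appendix~C]{JDH} handles the first by solving a separate revenue recurrence for each of the three rules. It handles the second, for the heavy-priority rule, by deriving a threshold for every slot, separating even and odd indices, and differentiating to locate the largest threshold.

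We avoid these computations. An extra slot is worth at least the expected revenue from light traffic alone. This lower bound limits the gain from admitting a heavy-traffic SU, and hence gives an upper bound on the worth of a slot. The two bounds hold for all prices, and they are all that the theorem needs. Our contributions are the following, each for one channel and independent requests.
\begin{itemize}
\item \emph{Stationary admission under static pricing}. We prove all three parts of \cite[Theorem~1]{JDH} from this pair of bounds. After the Bellman equation, the proof uses no further induction, solves no recurrence, and takes no derivative.
\item \emph{Dynamic pricing with linear demand}. We prove the optimality assertion of \cite[Theorem~2]{JDH} without the Karush--Kuhn--Tucker (KKT) case analysis on which it rests. That theorem also asserts uniqueness, which we show to be false.
\item \emph{Longer occupancy under static pricing}. When heavy-traffic SUs need $M$ slots, we obtain in closed form the heavy-priority threshold that \cite[Proposition~6]{JDH} defines implicitly. For at least $2M-1$ slots and nondegenerate demands, no stationary policy is optimal outside the three ranges that we give.
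\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} describes the model. Sections~\ref{sec:static} and~\ref{sec:dynamic} treat static and dynamic pricing. Section~\ref{sec:ext} covers longer occupancy, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices; the main theorem needs only Subsection~\ref{sec:bellman} and Appendix~\ref{app:main}.

\section{Related Work}\label{sec:related}

The model, the three admission rules, their thresholds for two-slot requests, and the dynamic price formulas are due to Jiang \emph{et al.} \cite{JDH}, with a preliminary version in \cite{JDH14}. They also worked with differences of successive revenues, under a fixed policy, and observed that the heavy-priority threshold is determined by the third slot from the end. Theirs is the only earlier proof that we know of.

Several studies consider a single server facing jobs of different lengths. Lippman and Ross \cite{LR} studied which jobs to accept in order to maximize the long-run average return. Kash \emph{et al.} \cite{KKS} compared a single price per time step with length-dependent prices. Boodaghians \emph{et al.} \cite{BFLMM} computed finite-horizon price menus by backward induction. Our question is different, namely when one priority rule is exactly optimal up to a deadline.

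The tools that we use are classical. Comparing a price with a difference of optimal values is the opportunity-cost method of revenue management (e.g., \cite{LH}). Bounds on the differences of successive value iterates appear in Odoni \cite{Odoni}, and turning a lower bound into an upper bound through an order-reversing map is a standard device. For dynamic pricing we borrow an idea from sequential posted pricing: once the order of the buyers is fixed, their prices can be optimized one at a time, from last to first \cite[Lemma~2.1]{CEGMM}. Our contribution is to show that these tools can replace the calculations of \cite{JDH}.

\section{System Model and Problem Formulation}\label{sec:model}

We use the model of \cite{JDH}. One channel is available in slots $1,\dots,N$. Let $X_n$ and $Y_n$ be the indicators of a light-traffic and a heavy-traffic request in slot $n$. These variables are mutually independent, with means $p_l$ and $p_h$, respectively.

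If the channel is free in slot $n$, the operator observes $(X_n,Y_n)$ and admits at most one request. A light-traffic SU pays $r_l>0$ and uses slot $n$. A heavy-traffic SU pays $r_h\geq0$ and uses slots $n$ and $n+1$, so it cannot be admitted in slot $N$. Requests that are not admitted are lost. Problem \textbf{P1} is to find an admission policy with the largest expected total payment.

\begin{definition}[Stationary Policy]
A policy is \emph{stationary} if, whenever the channel is free and a heavy-traffic SU would fit before the deadline, it applies one fixed rule to $(X_n,Y_n)$. In the remaining free slots it admits every light-traffic request.
\end{definition}

Table~\ref{tab:rules} lists the rules of interest: Heavy-Priority (HP), Light-Priority (LP), and Light-Dominant (LD).

We assume only finite-horizon backward induction \cite{Bertsekas}: the optimal values satisfy the Bellman equation, and a policy is optimal if and only if its actions attain the maximum in that equation with probability one.

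\begin{table}[t]
\caption{Admission Rules and Their Optimality Conditions}\label{tab:rules}
\centering
\begin{tabular}{ccccc}
\toprule
& \multicolumn{3}{c}{SU admitted when $(X_n,Y_n)$ is} & Optimal in\\
Rule & $(1,0)$ & $(0,1)$ & $(1,1)$ & slot $n$ if\\
\midrule
HP & light & heavy & heavy & $g_n\geq r_l$\\
LP & light & heavy & light & $0\leq g_n\leq r_l$\\
LD & light & none & light & $g_n\leq0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Optimal Admission under Static Pricing}\label{sec:static}

We first reduce the decision in each slot to a single number, and then bound this number uniformly over time.

\subsection{Admission Control in Terms of Net Gains}\label{sec:bellman}

Let $V_n$ be the optimal expected revenue from slots $n,\dots,N$ when the channel is free in slot $n$ and the requests have not yet been observed. Writing $b=p_lr_l$, we have $V_{N+1}=0$ and $V_N=b$.

In a slot $n<N$, admitting nobody, a light-traffic SU, or a heavy-traffic SU yields $V_{n+1}$, $r_l+V_{n+1}$, or $r_h+V_{n+2}$. Subtracting $V_{n+1}$ leaves the \emph{net gains} $0$, $r_l$, and
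\begin{equation}\label{eq:gain}
g_n=r_h-(V_{n+1}-V_{n+2}).
\end{equation}
The operator should take the largest available net gain, which explains the last column of Table~\ref{tab:rules}. The Bellman equation is therefore
\begin{equation}\label{eq:bellman}
V_n-V_{n+1}=F(g_n),\quad F(t)=\Ex\max\{r_lX,\,tY\},
\end{equation}
where $(X,Y)$ is distributed as $(X_n,Y_n)$. By its definition, $F$ is nondecreasing and $F\geq b$.

\subsection{Optimality of Stationary Policies}

These two properties of $F$ give the following bounds.

\begin{lemma}[Range of the Net Gain]\label{lem:range}
Let $g=r_h-b$. For every slot $n<N$,
\begin{equation}\label{eq:range}
r_h-F(g)\leq g_n\leq g.
\end{equation}
\end{lemma}

A rule is optimal in all slots $n<N$ if this interval lies inside its range in Table~\ref{tab:rules}. Checking the endpoints gives the main theorem.

\begin{theorem}[Jiang, Duan, and Huang]\label{thm:main}
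For every horizon $N$, Problem \textbf{P1} is solved by
\begin{itemize}
\item the stationary HP policy, if $p_h<1$ and $r_h/r_l\geq 2p_l+(1-p_l)/(1-p_h)$;
\item the stationary LP policy, if $p_l\leq r_h/r_l\leq1+p_l$;
\item the stationary LD policy, if $r_h/r_l\leq p_l$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:main} proves Lemma~\ref{lem:range} and Theorem~\ref{thm:main}. The condition $p_h<1$ is implicit in \cite{JDH}, since the HP threshold is otherwise undefined. The bounds lose nothing because, for $N\geq3$, both are attained: $g_{N-1}=g$ and $g_{N-2}=r_h-F(g)$.

\section{Optimal Admission under Dynamic Pricing}\label{sec:dynamic}

We now let the prices change over time. This section is independent of Lemma~\ref{lem:range} and Theorem~\ref{thm:main}.

\subsection{The Problem in One Time Slot}

In Problem \textbf{P2} of \cite{JDH}, the operator also chooses a light-traffic price $x$ and a heavy-traffic price $y$ at the start of each slot. Demand is linear with elasticities $k_l,k_h>0$. With $A=1/k_l$ and $B=1/k_h$, this means
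\[
p_l=1-x/A,\quad p_h=1-y/B,
\]
where $(x,y)\in Q=[0,A]\times[0,B]$. Let $V_n$ now denote the optimal revenue in \textbf{P2}. In the last slot $x=A/2$ is optimal, so $V_N=A/4$.

Fix $n<N$ and put $c=V_{n+1}-V_{n+2}$. The expected net gains of the three rules are
\begin{align*}
G_{HP}&=p_h(y-c)+(1-p_h)p_lx,\\
G_{LP}&=p_lx+(1-p_l)p_h(y-c),\\
G_{LD}&=p_lx.
\end{align*}
At any prices one of these rules is best, by Table~\ref{tab:rules}. Hence
\begin{equation}\label{eq:slot}
V_n-V_{n+1}=\max_{\sigma\in\{HP,LP,LD\}}\ \max_{(x,y)\in Q}G_\sigma(x,y).
\end{equation}
In particular, every increment is at least $A/4$, so $c>0$.

\subsection{Optimal Prices}

In \cite{JDH}, each $G_\sigma$ is maximized only over the prices at which $\sigma$ is the best rule. This constraint couples $x$ and $y$ and leads to the KKT analysis. It is absent from \eqref{eq:slot}, so we can optimize one price at a time. Put $w=(B-c)^2/(4B)$ and
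\begin{align*}
I_{HP}&=\Big(\frac A2,\ \frac{B+c+A/4}{2}\Big),\\
I_{LP}&=\Big(\frac{A+w}{2},\ \frac{B+c}{2}\Big).
\end{align*}

Algorithm~2 of \cite{JDH} uses LD with $x=A/2$ in slot $N$. Moving backward, it then selects in each slot the best of three candidates:
\begin{itemize}
\item HP, at $I_{HP}$ if $c\leq B-3A/4$;
\item LP, at $I_{LP}$ if $(B+c)^2\geq4B(B-A)$;
\item LD, at $(A/2,\min\{c,B\})$.
\end{itemize}
If the condition for HP or LP fails, the algorithm substitutes a boundary point, whose formula we will not need. Candidates outside $Q$ are infeasible and are understood to be discarded.

\begin{theorem}\label{thm:dynamic}
Consider a slot $n<N$ of Problem \textbf{P2} with linear demand.
\begin{itemize}
\item If $c\geq B$, then LD at $(A/2,B)$ attains \eqref{eq:slot}.
\item If $c<B$, then every maximizer of \eqref{eq:slot} is either HP at $I_{HP}$, with $c\leq B-3A/4$, or LP at $I_{LP}$, with $(B+c)^2\geq4B(B-A)$.
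\end{itemize}
Consequently, Algorithm~2 of \cite{JDH} solves Problem \textbf{P2}.
\end{theorem}

Appendix~\ref{app:dynamic} proves Theorem~\ref{thm:dynamic}. The statement in \cite[Theorem~2]{JDH} also calls the solution unique. This part is false, since the heavy-traffic price in slot $N$ has no effect on the revenue. Theorem~\ref{thm:dynamic} does give uniqueness in a slot $n<N$ with $c<B$, unless $I_{HP}$ and $I_{LP}$ tie.

Such ties occur. Take $N=2$ and $A=4$, so that $c=1$ in slot~1. For $4\leq B\leq5$, the two price pairs are distinct and lie in $Q$, and their gains are $1+(B-2)^2/(4B)$ and $(1+w/4)^2$. These satisfy $5/4<(73/64)^2$ at $B=4$ and $1.45>1.44$ at $B=5$. By continuity, both pairs are optimal for some $B$ in between.

\section{Extension to Longer Spectrum Occupancy}\label{sec:ext}

We return to static prices, and let a heavy-traffic SU occupy $M$ consecutive slots, where $2\leq M\leq N$. It can then be admitted only in slots $n\leq N-M+1$. Applying the argument of Lemma~\ref{lem:range} to each blocked slot in turn leads, for $p_h<1$, to the threshold
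\begin{equation}\label{eq:theta}
\theta_M=Mp_l+\frac{1-p_l}{(1-p_h)^{M-1}}.
\end{equation}

\begin{proposition}\label{prop:M}
Problem \textbf{P1} with occupancy $M$ is solved by
\begin{itemize}
\item the stationary HP policy, if $p_h<1$ and $r_h/r_l\geq\theta_M$;
\item the stationary LP policy, if $(M-1)p_l\leq r_h/r_l\leq1+(M-1)p_l$;
\item the stationary LD policy, if $r_h/r_l\leq(M-1)p_l$.
\end{itemize}
If $N\geq2M-1$, $p_l,p_h\in(0,1)$, and $1+(M-1)p_l<r_h/r_l<\theta_M$, then no stationary policy is optimal.
\end{proposition}

Appendix~\ref{app:M} proves Proposition~\ref{prop:M}. Taking $M=2$ shows that, for $N\geq3$ and $p_l,p_h\in(0,1)$, Theorem~\ref{thm:main} covers every price ratio at which a stationary policy is optimal.

\section{Conclusion and Future Work}\label{sec:conclusion}

The stationary admission theorem of \cite{JDH} follows from one lower bound on the value of a slot and the upper bound that it implies. The same reasoning gives explicit thresholds when the two request lengths are $1$ and $M$. Under dynamic pricing with linear demand, removing the priority constraints reduces each slot to quadratics in one variable.

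We have not treated three or more SU types. The priority between two long requests then depends on a difference of net gains, and it would be interesting to find sharp bounds on such differences.

\appendices

\section{Proofs for Lemma~\ref{lem:range} and Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof for Lemma~\ref{lem:range}}
\begin{IEEEproof}
Each increment $V_m-V_{m+1}$ equals $b$ (if $m=N$) or $F(g_m)$ (if $m<N$). So each is at least $b$, and \eqref{eq:gain} gives $g_n\leq g$ for all $n<N$. Since $F$ is nondecreasing and $F(g)\geq b$, each increment is then at most $F(g)$, and \eqref{eq:gain} gives $g_n\geq r_h-F(g)$.
\end{IEEEproof}

\subsection{Proof for Theorem~\ref{thm:main}}
\begin{IEEEproof}
We use \eqref{eq:range} to verify the conditions of Table~\ref{tab:rules} for all $n<N$. Recall that $r_h=g+b$.

\emph{HP.} The hypothesis reads $(1-p_h)(g-b)\geq r_l-b$. As $r_l\geq b$ and $0<1-p_h\leq1$, it implies $g\geq r_l$. Hence $F(g)=p_hg+(1-p_h)b$, and
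\[
g_n\geq r_h-F(g)=b+(1-p_h)(g-b)\geq r_l.
\]

\emph{LP.} The hypothesis reads $0\leq g\leq r_l$. Hence $F(g)\leq\Ex[r_lX+g]=r_h$, and $0\leq g_n\leq g\leq r_l$.

\emph{LD.} The hypothesis reads $g\leq0$. Hence $g_n\leq0$.
\end{IEEEproof}

\section{Proof for Theorem~\ref{thm:dynamic}}\label{app:dynamic}

\begin{IEEEproof}
For $K>0$ and $v\geq0$, the quadratic $(1-z/K)(z-v)$ has the unique maximizer $\min\{K,(K+v)/2\}$ on $[0,K]$. In particular, $p_lx\leq A/4$, with equality exactly at $x=A/2$.

If $c\geq B$, then $y-c\leq0$ on $Q$. All three gains are then at most $A/4$, which LD attains at $(A/2,B)$.

Let $c<B$. Then $w>0$ and $p_h(y-c)\leq w$, with equality exactly at $y=(B+c)/2$. Take a maximizer $(\sigma,x,y)$ of \eqref{eq:slot}, which exists by compactness. At the prices $(A/2,(B+c)/2)$ we have $G_{LP}>A/4$ and $G_{HP}>w$, so the maximum exceeds both $A/4$ and $w$. On the other hand, the gain is at most $A/4$ if $\sigma=LD$ or $p_h=0$, and at most $w$ if $p_l=0$. Therefore $\sigma\neq LD$, $x<A$, and $y<B$. Note also that
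\begin{equation}\label{eq:diff}
G_{HP}-G_{LP}=p_lp_h(y-c-x).
\end{equation}

Suppose that $\sigma=HP$. Throughout $Q$,
\[
G_{HP}\leq A/4+p_h(y-c-A/4),
\]
with equality when $x=A/2$. So the maximizer gives equality and maximizes the right side. Since $y<B$, we get $y=(B+c+A/4)/2$. Then $p_h<1$, and equality forces $x=A/2$. Optimality and \eqref{eq:diff} give $y-c\geq x$, that is, $c\leq B-3A/4$.

Suppose that $\sigma=LP$. Throughout $Q$,
\[
G_{LP}\leq w+p_l(x-w),
\]
with equality when $y=(B+c)/2$. Since $x<A$, we get in the same way $x=(A+w)/2$, and then $y=(B+c)/2$. Optimality and \eqref{eq:diff} give $y-c\leq x$. This says $B-c\leq A+w$, that is, $(B+c)^2\geq4B(B-A)$.

In every slot, therefore, the feasible candidates of the algorithm include a maximizer of \eqref{eq:slot}. Backward induction shows that its output is optimal.
\end{IEEEproof}

\section{Proof for Proposition~\ref{prop:M}}\label{app:M}

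\begin{IEEEproof}
Put $L=N-M+1$, $g=r_h-(M-1)b$, and $e_n=V_n-V_{n+1}-b$. For $n\leq L$, the net gain of a heavy-traffic SU is
\[
g_n=r_h-(V_{n+1}-V_{n+M})=g-\sum_{j=1}^{M-1}e_{n+j},
\]
and Table~\ref{tab:rules} and \eqref{eq:bellman} apply with this $g_n$. Thus $e_n=F(g_n)-b\geq0$ for $n\leq L$, while $e_n=0$ for $L<n\leq N$. It follows that $g_n\leq g$, with equality at $n=L$.

\emph{Lower bound.} Let $T(t)=t+b-F(t)$. Then $T(t)\leq t$ and $T(0)=0$, and $T$ is nondecreasing because $F$ is $1$-Lipschitz. Fix $n\leq L$ and define
\[
s_k=g-\sum_{j=k}^{M-1}e_{n+j},\qquad 1\leq k\leq M,
\]
so that $s_M=g$ and $s_1=g_n$. For $k<M$ we have $e_{n+k}\leq F(s_{k+1})-b$. Indeed, the left side is zero if $n+k>L$, and otherwise
\[
g_{n+k}=s_{k+1}-\sum_{j=M}^{M+k-1}e_{n+j}\leq s_{k+1}.
\]
Hence $s_k=s_{k+1}-e_{n+k}\geq T(s_{k+1})$, and iterating gives
\begin{equation}\label{eq:rangeM}
T^{M-1}(g)\leq g_n\leq g.
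\end{equation}
If $N\geq2M-1$, the lower bound is attained at $n=L-M+1$. For this $n$ we have $n+k\leq L$ when $k<M$ and $e_{n+j}=0$ when $j\geq M$, so every step above is an equality.

\emph{The three ranges.} The LD and LP hypotheses read $g\leq0$ and $0\leq g\leq r_l$. Both claims follow from \eqref{eq:rangeM}, because $T$ maps $[0,\infty)$ into itself. For HP, let $p_h<1$ and $t_j=b+(1-p_h)^j(g-b)$. The condition $r_h/r_l\geq\theta_M$ reads $t_{M-1}\geq r_l$, and
\[
T(t)=b+(1-p_h)(t-b)\quad\text{for }t\geq r_l.
\]
If $t_{M-1}\geq r_l$, then $g\geq b$ and $t_0\geq\dots\geq t_{M-1}\geq r_l$, so $T^{M-1}(g)=t_{M-1}$. Conversely, if $T^{M-1}(g)\geq r_l$, then all earlier iterates are at least $r_l$, and again $T^{M-1}(g)=t_{M-1}$. Thus
\begin{equation}\label{eq:equiv}
T^{M-1}(g)\geq r_l\iff r_h/r_l\geq\theta_M,
\end{equation}
and \eqref{eq:rangeM} gives the HP claim.

\emph{The remaining range.} Under the last hypotheses of the proposition, $g_L=g>r_l$, while $g_{L-M+1}=T^{M-1}(g)<r_l$ by \eqref{eq:equiv}. For each of these two slots there is positive probability that both types request in it and that no heavy-traffic request came earlier. On this event the channel is free under every policy. An optimal policy must then admit the heavy-traffic SU in slot $L$ and the light-traffic SU in slot $L-M+1$, so it is not stationary.
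\end{IEEEproof}

\end{document}
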